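# Clustering Strategies Before the Game Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-theoretic clustering groups opponents by how one should respond to them, so its output depends on the game. A spatial method such as k-means commits to one partition whatever the payoffs. We study how large the worst-case gap between the two approaches can be.

Consider a finite population of mixed strategies and all games against it with payoffs in $[0,1]$. Suppose that each game admits $k$ clusters that lose at most $\varepsilon$ per opponent. We prove that, for every integer $t\ge1$ and $\delta\in(0,1)$, some single partition into at most $\mathrm{poly}(t/\delta)\,k^{1+1/t}$ clusters loses at most $4t\varepsilon+\delta$ in all of the games. The bound is independent of the numbers of opponents and actions.

For fixed $t,\delta$ and large $k$, we then construct populations with $\varepsilon=1/(t+2)$ on which a single partition needs $\Omega(k^{1+1/t})$ clusters merely to keep its worst-case loss below $1-\delta$. Hence, allowing a small fixed additive error, coming within a factor $\alpha\ge4$ of $\varepsilon$ takes $k^{1+\Theta(1/\alpha)}$ clusters in the worst case. If the number of clusters may be any function of $k$ and the additive error, the best factor is exactly 2.

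## 1 Introduction

An agent facing many opponents can often afford only a few responses, and must decide which opponents will share one. Bard and colleagues (2015) argued that this choice should be guided by utility instead of by distances between strategies. They proposed a greedy algorithm and determined its worst-case approximation ratio within a factor of 2. They also showed that it outperforms k-means in small poker games. In Leduc hold'em, 7 of its clusters did about as well as 64 k-means clusters.

This last comparison is empirical and involves one spatial method. We ask how far it can be strengthened. How large an advantage can knowledge of the game give over *every* method that sees only the strategies?

Rock-Paper-Scissors illustrates what must be compared. Suppose we know how often each opponent plays each action, but not which bets will be offered on the next throw. With only two bets on offer, an agent who knows them loses nothing with two clusters, whereas a partition chosen in advance may cut across the relevant boundary. A game-by-game ratio is therefore unbounded for trivial reasons. We instead compare worst cases on the same population. If every game has a good clustering of its own, must one clustering be good for all games?

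Several related questions have been studied. Blackwell (1953) and Le Cam (1964) compared sources of information by their value in all decision problems. For one particular utility, mutual information, the loss from merging into $k$ clusters obeys a power law whose exponent depends on the dimension (Kartowsky and Tal 2017; Ordentlich and Tal 2020). Our problem also resembles removing shared randomness from a communication protocol, where the standard argument has an overhead that grows with the input size (Newman 1991). We know of no earlier dimension-free answer to our question, or of a polynomial separation.

In this paper we give both. A single partition comes within a factor $O(t)$ of the best game-dependent $k$-clusterings, plus a small additive error, using about $k^{1+1/t}$ clusters. An example shows that this trade-off is tight up to the constant in the factor. It has the same shape as the trade-off between stretch and size for graph spanners (Althöfer et al. 1993), and our example is likewise built from a locally tree-like graph.

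Our upper bounds are existence results, and we make no claim about running time. Our lower bound lets the game depend on the partition, which is the relevant case when one clustering must serve all later uses. This order matters: a random partition evaluated against a game fixed beforehand suffers no gap (Section 3.1).

## 2 Background

We first recall the clustering objective and then specify the games over which it is evaluated.

### 2.1 Segmentation Problems

A segmentation problem (Kleinberg, Papadimitriou, and Raghavan 2004) has a set $E$ of $m$ **entities**, a set $R$ of **responses**, and utilities $u(e,r)$. We identify each response with its vector of utilities, writing $r(e)=u(e,r)$. All entities in a cluster receive the same response. The **loss** of a partition $P$ of $E$ is

$$\ell_R(P)=\frac1m\left[\sum_{e\in E}\max_{r\in R}r(e)-\sum_{C\in P}\max_{r\in R}\sum_{e\in C}r(e)\right].$$

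This is the objective in Equation 3 of Bard and colleagues, divided by $m$.

### 2.2 Classes of Games

A **class** is a compact convex set $\mathcal U\subseteq[0,1]^E$ that contains $0$ and is closed under $r\mapsto 1-r$. A **game** in the class is any finite nonempty set $R\subseteq\mathcal U$.

**Example: Matrix Games.** Each entity is a mixed strategy $x_e$ over a finite action set $\Theta$, and $\mathcal U$ consists of the vectors $r(e)=\sum_\theta x_e(\theta)v(\theta)$ with $v\in[0,1]^\Theta$. The games are all matrix games against this population with payoffs in $[0,1]$. Our lower bounds use this class.

**Example: Extensive-form Games.** Each entity is a strategy in sequence form, and $\mathcal U$ consists of all affine functions of the sequence form that take values in $[0,1]$ on the population.

The **aware loss** and the **blind loss** are

$$A_k=\sup_R\ \min_{|P|\le k}\ell_R(P),\qquad B_K=\min_{|P|\le K}\ \sup_R\ \ell_R(P).$$

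Any partition into $K$ clusters chosen without the game, whatever distance or features it uses, has worst-case loss at least $B_K$. Clearly $A_k\le B_k$. We seek inequalities in the opposite direction.

## 3 Exploiting Clusterability

Fix a class and write $\varepsilon=A_k$. We first turn the game-dependent clusterings into one Markov chain on $E$. We then sample a partition from this chain.

### 3.1 Substitution Matrices

A **plan** $\mathbf r=(r_b)_{b\in E}\in\mathcal U^E$ names a response for each entity. For a real $E\times E$ matrix $V$, let

$$\langle V,\mathbf r\rangle=\frac1m\sum_{a,b}V(a,b)\,r_b(a),\qquad h(V)=\max_{\mathbf r}\langle V,\mathbf r\rangle .$$

When $V$ is stochastic, $\langle V,\mathbf r\rangle$ is the utility of treating $a$ as $b$ with probability $V(a,b)$. The function $h$ is subadditive and positively homogeneous. Let $V^+(a)$ and $V^-(a)$ be the sums of the positive and negative parts of row $a$, both taken nonnegative. Since utilities lie in $[0,1]$,

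$$h(V)\le\frac1m\sum_aV^+(a).\tag{1}$$

If $V$ is stochastic and entities in the same cluster of $P$ have equal rows, then

$$\sup_R\ell_R(P)\le h(I-V).\tag{2}$$

To see this, let $r_b$ be a best response to $b$ in $R$. A cluster's best response is at least as good as the mixture prescribed by its row of $V$.

The next lemma adapts the minimax argument behind Le Cam's (1964) randomization criterion.

**Lemma 1.** *There are a stochastic matrix $W$, a probability vector $q$, and nonnegative vectors $w^+,w^-$, each of sum at most $\varepsilon$, such that $W(a,b)\le kq(b)$ for all $a,b$, and every matrix $S$ satisfies*

$$h((I-W)S)\le\sum_b\left(w_b^+S^+(b)+w_b^-S^-(b)\right).\tag{3}$$

*In particular, $h(I-W^2)\le2\varepsilon$.*

*Proof.* Let $\mathcal G$ be the set of stochastic 0–1 matrices with at most $k$ nonzero columns. Given a plan $\mathbf r$, the game $\{r_b:b\in E\}$ has a partition into at most $k$ clusters with loss at most $\varepsilon$. Sending each cluster to the index of its best response gives $G\in\mathcal G$ with $\langle I-G,\mathbf r\rangle\le\varepsilon$.

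By the minimax theorem, there is a random $G\in\mathcal G$ whose mean $W$ satisfies $h(I-W)\le\varepsilon$. The entry $W(a,b)$ is at most the probability that column $b$ of $G$ is nonzero. These probabilities sum to at most $k$, which gives $q$.

Define $\phi_b(r)=\frac1m\sum_a(I-W)(a,b)r(a)$ and $w_b^\pm=\max_{r\in\mathcal U}\pm\phi_b(r)$. These weights are nonnegative because $0\in\mathcal U$, and their sums are $h(I-W)$ and $h(W-I)$. The two sums are equal, since the rows of $I-W$ sum to zero and $\mathcal U$ is closed under $r\mapsto1-r$. Now (3) follows from

$$\langle(I-W)S,\mathbf r\rangle=\sum_{b,c}S(b,c)\,\phi_b(r_c).$$

Taking $S=I+W$ proves the last claim. □

The random partition induced by $G$ has expected loss at most $A_k$ in each fixed game. The whole difficulty is to find one partition that works in all games at once.

### 3.2 A Sampling Construction

Fix an integer $t\ge1$ and $\delta\in(0,1)$, and set

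$$n=\lceil8t/\delta\rceil,\qquad N=\lceil n^{22}k^{1+1/t}\rceil .$$

Let $w_b=w_b^++w_b^-+1/(nm)$, so that $\sum_bw_b\le2\varepsilon+1/n$. Let $\pi_0$ be the probability vector proportional to $w$, and define

$$\pi_j=\pi_0W^j,\qquad \omega=\frac{q+\pi_1+\dots+\pi_n}{n+1}.$$

Algorithm 1 draws representatives from $\omega$ and lets entities choose among them. This way of choosing is the likelihood encoder used in channel synthesis (Cuff 2013).

**Algorithm 1** Blind clustering

1. Call $a$ *heavy* if $\omega(a)>1/N$, and *light* otherwise. Give each heavy entity its own cluster.
2. Draw $z_1,\dots,z_N$ independently from $\omega$.
3. Independently for each light $a$, draw an index $s(a)$ with probability proportional to $W(a,z_s)/\omega(z_s)$. If all these weights vanish, use index 1.
4. Group the light entities by index, and return the resulting partition $P$.

The partition has at most $2N$ clusters. For light $a$, let

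$$c_a=\frac1N\sum_{s=1}^N\frac{W(a,z_s)}{\omega(z_s)}.$$

Each summand has mean 1 and is at most $(n+1)k$. Therefore

$$\mathbb E|c_a-1|\le\sqrt{(n+1)k/N}\le1/n,\qquad \mathbb E[c_a\mid z_s]\le2.\tag{4}$$

Let $\overline W$ agree with $W$ on heavy rows, and let each light row $a$ be the point mass at $z_{s(a)}$. Then (2) applies to $V=\overline WW$. Let $\widetilde W$ be $\overline W$ with each light row $a$ multiplied by $c_a$. This rescaling gives $\mathbb E\widetilde W=W$.

## 4 Theoretical Results

Theorem 1 bounds the blind loss by analysing Algorithm 1. Theorem 2 shows that its trade-off is tight up to the constant in the loss factor. Theorem 3 identifies the limiting factor when clusters are plentiful.

**Theorem 1.** *For every class, all integers $k,t\ge1$, and every $\delta\in(0,1)$,*

$$K\ge(10t/\delta)^{22}\,k^{1+1/t}\quad\Longrightarrow\quad B_K\le4t\,A_k+\delta .$$

The proof controls the sampling error $\Sigma=(W-\widetilde W)W$, whose rows need not be small. Lemma 2 charges the error at rate about $2\varepsilon$ to the steps of the chain at which it is visible. Lemmas 3 and 4 show that there are few such steps.

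For $0\le i<n$, let

$$d_i=\sum_e\pi_0(e)\,\mathbb E\left[(W^i\Sigma)^+(e)\right].$$

**Lemma 2.** $\mathbb E\,h(\Sigma)\le(2\varepsilon+1/n)\sum_{i<n}d_i$.

*Proof.* Averaging $I=W^j+\sum_{i<j}(I-W)W^i$ over $0\le j<n$ gives

$$\Sigma=\frac1n\sum_{i<n}W^i\Sigma+\sum_{i<n}\frac{n-1-i}{n}\,(I-W)W^i\Sigma .$$

Apply (1) to the first sum and (3) to the second. Since $\mathbb E\Sigma=0$, we have $\mathbb E(W^i\Sigma)^-(e)=\mathbb E(W^i\Sigma)^+(e)$. Hence $\mathbb E\,h(\Sigma)\le\sum_{i<n}\sum_ew_e\,\mathbb E(W^i\Sigma)^+(e)$, and the claim follows. □

Let $X_0,\dots,X_{n+1}$ be the Markov chain with initial law $\pi_0$ and transition matrix $W$. Put $\zeta=1/(3n^4)$. Given $i,e,b$, write $\mu=W^{i+2}(e,b)$, and call a pair $(a,z)$ **good** if both of the following hold:

$$W^{i+1}(e,z)\,W(z,b)\le\zeta N\omega(z)\mu,\tag{5}$$

$$a\text{ is heavy, or }\ W^i(e,a)\,W(z,b)\le\zeta\mu.\tag{6}$$

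Call step $i$ **bad** if $(X_i,X_{i+1})$ is not good for $e=X_0$ and $b=X_{i+2}$. The next lemma is a soft covering argument in the style of Wyner (1975) and Cuff (2013), with an additional term for placing each entity in only one cluster.

**Lemma 3.** $d_i\le\Pr[\text{step }i\text{ is bad}]+1/n^2$.

*Proof.* Fix $e,b$ with $\mu>0$, and let

$$Y=\sum_{(a,z)\text{ good}}W^i(e,a)\,\widetilde W(a,z)\,W(z,b).$$

Only light rows are random. Let $\varphi(a,z)=W^i(e,a)W(z,b)$ when $(a,z)$ is good and $a$ is light, and let $\varphi(a,z)=0$ otherwise. Note that $\sum_{a,z}W(a,z)\varphi(a,z)\le\mu$.

The conditional mean of $Y$ given the representatives is a constant plus an average of $N$ independent terms. By (5), its variance is at most

$$\sum_{z:\,\omega(z)>0}\frac{\left(\sum_aW(a,z)\varphi(a,z)\right)^2}{N\omega(z)}\le\zeta\mu^2 .$$

Given the representatives, the light entities choose independently. The conditional variance of $Y$ is thus at most

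$$\sum_{a\text{ light}}\frac{c_a}N\sum_s\frac{W(a,z_s)}{\omega(z_s)}\,\varphi(a,z_s)^2 .$$

By (4) and (6), its expectation is at most $2\sum_{a,z}W(a,z)\varphi(a,z)^2\le2\zeta\mu^2$. Altogether, $\operatorname{Var}Y\le3\zeta\mu^2=\mu^2/n^4$.

The $(e,b)$ entry of $W^i\Sigma$ is at most $\mu-Y$. Its expected positive part is therefore at most $(\mu-\mathbb EY)+\mu/n^2$. Entries with $\mu=0$ have no positive part. Finally, $\mu-\mathbb EY$ is the probability, given $X_0=e$, that step $i$ is bad and $X_{i+2}=b$. Sum over $b$ and average over $e$. □

The exponent $1+1/t$ comes from the next lemma. After one step, the chain retains at most about $\log k$ units of information about its start, so it cannot forget a large amount many times. Entropy increments play a similar role in the study of harmonic functions (Benjamini et al. 2015).

**Lemma 4.** *The expected number of bad steps $0\le i<n$ is at most $2t-1+1/n$.*

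*Proof.* For $1\le j\le n+1$, define

$$\rho_j=\frac{W^j(X_0,X_j)}{\pi_j(X_j)},\qquad\sigma_j=\frac{W(X_{j-1},X_j)}{\pi_j(X_j)} .$$

Both numerators are at most $kq(X_j)$, so $\rho_j/k$ and $\sigma_j/k$ have mean at most 1. Also $\mathbb E[1/\rho_j]\le\sum_{e,a}\pi_0(e)\pi_j(a)=1$. For $j<l$, summing over $b$ with $\pi_l(b)>0$,

$$\mathbb E\frac{\rho_l}{\rho_j}\le\sum_{e,b}\pi_0(e)\frac{W^l(e,b)}{\pi_l(b)}\sum_a\pi_j(a)W^{l-j}(a,b)=1 .$$

We have listed $(n+1)(n+6)/2\le n^2$ variables of mean at most 1, using $n\ge8$. By Markov's inequality, all are at most $\Gamma=n^4$ with probability at least $1-1/n^2$. The exceptional event contributes at most $1/n$ to the expectation, so assume that it does not occur.

Suppose that $i\ge1$ and $\rho_i/\rho_{i+2}\le\Gamma^2k^{1/t}$. Write $(e,a,z,b)=(X_0,X_i,X_{i+1},X_{i+2})$. Since $\rho_{i+1}\le\Gamma\rho_i$,

$$\frac{W^{i+1}(e,z)W(z,b)}{\omega(z)\mu}=\frac{\pi_{i+1}(z)}{\omega(z)}\,\sigma_{i+2}\,\frac{\rho_{i+1}}{\rho_{i+2}}\le(n+1)\Gamma^4k^{1+1/t}\le\zeta N .$$

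If $a$ is light, then $\pi_i(a)\le(n+1)/N$, and so

$$\frac{W^i(e,a)W(z,b)}{\mu}=\pi_i(a)\,\sigma_{i+2}\,\frac{\rho_i}{\rho_{i+2}}\le\frac{(n+1)\Gamma^3k^{1+1/t}}N\le\zeta .$$

Thus (5) and (6) hold. Every bad step $i\ge1$ must therefore satisfy $\rho_{i+2}<\rho_i/(\Gamma^2k^{1/t})$.

Suppose that $1\le i_1<\dots<i_t$ are bad steps of the same parity. We have $\rho_{i_1}\le\Gamma k$ and $\rho_{i_{s+1}}\le\Gamma\rho_{i_s+2}$. Hence

$$\rho_{i_t+2}<\Gamma k\cdot\Gamma^{t-1}\cdot\left(\Gamma^2k^{1/t}\right)^{-t}=\Gamma^{-t},$$

which contradicts $1/\rho_{i_t+2}\le\Gamma$. Counting step 0, at most $1+2(t-1)$ steps are bad. □

*Proof of Theorem 1.* Decompose

$$I-\overline WW=(I-W^2)+\Sigma+(\widetilde W-\overline W)W .$$

Bound the first term by Lemma 1, the second by Lemmas 2–4, and the third by (1) and (4). By (2), and since $\varepsilon\le1$,

$$\begin{aligned}\mathbb E\sup_R\ell_R(P)&\le2\varepsilon+\left(2\varepsilon+\frac1n\right)\left(2t-1+\frac2n\right)+\frac1n\\&\le4t\varepsilon+\frac{2t+5}n\ \le\ 4t\varepsilon+\delta .\end{aligned}$$

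Some outcome of Algorithm 1 meets this bound. Since $n\le9t/\delta$, it has at most $2N\le(10t/\delta)^{22}k^{1+1/t}$ clusters. □

We now show that a polynomial increase in the number of clusters is unavoidable.

**Theorem 2.** *Fix an integer $t\ge1$ and $\delta\in(0,1)$. There is $c=c(t,\delta)>0$ such that, for every sufficiently large $k$, some population of mixed strategies satisfies, in the class of matrix games,*

$$A_k\le\frac1{t+2}\qquad\text{and}\qquad B_K\ge1-\delta\quad\text{for all }K\le c\,k^{1+1/t}.$$

Each opponent in the construction takes a walk of random length from its own vertex of a graph and plays the endpoint. One additional step barely changes this strategy, so every out-neighbourhood is a useful cluster. The out-neighbourhoods form many different partitions, and a fixed partition can resemble only a few of them.

For later use, we describe the construction for every integer $t\ge0$. Put $L=t+2$ and $\eta=\delta^2/(9L^3)$. Let $\Delta,\kappa$ be positive integers such that, with $m=L\Delta\kappa$,

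$$\kappa\ge6\Delta^t/\eta,\qquad\eta\Delta>\log_2(2m^2).\tag{7}$$

The vertex set is $E=\mathbb Z_L\times\{1,\dots,\Delta\}\times\mathbb Z_\kappa$. We call the first coordinate the *layer* and the second the *index*. Given shifts $\tau^l_{ii'}\in\mathbb Z_\kappa$, include the edges

$$(l,i,y)\to(l+1,\ i',\ y+\tau^l_{ii'}),\qquad 1\le i'\le\Delta .$$

All in-degrees and out-degrees equal $\Delta$. For $0\le j<L$, let $D_j(e)$ be the set of endpoints of paths of length $j$ from $e$. These $L$ sets lie in distinct layers.

**Lemma 5.** *Under (7), the shifts can be chosen so that both the graph and its reversal have the following property. For every $e$, every $0\le j\le t$, and every $a$ in the layer of $D_j(e)$, at most $\eta\Delta$ out-neighbours of $a$ have an in-neighbour in $D_j(e)\setminus\{a\}$.*

*Proof.* Choose the shifts independently and uniformly. Fix $e$ and $a=(l,i,y)$, which determine $j$. Condition on all shifts outside $\tau^l$. This fixes $D_j(e)$, which has at most $\Delta^t$ elements.

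Another vertex with index $i$ shares no out-neighbour with $a$. A vertex of layer $l$ with a different index shares the out-neighbour of index $i'$ with probability $1/\kappa$. So each out-neighbour of $a$ is counted with probability at most $\Delta^t/\kappa\le\eta/6$. These events are independent for different $i'$, as they depend on different columns of $\tau^l$.

A sum $Z$ of independent indicators satisfies $\Pr[Z\ge s]\le2^{-s}$ whenever $s\ge6\,\mathbb EZ$ (Mitzenmacher and Upfal 2005, Theorem 4.4). Hence the property fails for $(e,a)$ with probability at most $2^{-\eta\Delta}$. The reversed graph has the same form, and $2m^22^{-\eta\Delta}<1$. □

Fix such a graph, and let $M$ be the transition matrix of its random walk. Let the opponents' action set be $E$, and give entity $e$ the mixed strategy

$$x_e=\frac1L\sum_{j=0}^{L-1}M^j(e,\cdot).$$

**Lemma 6.** *Under (7), this population has $A_{L\kappa}\le1/L$, and $B_K\ge1-\delta$ for all $K\le\eta m$.*

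*Proof.* For the first claim, fix a game and let $F(x)$ be the value of a best response to the mixed strategy $x$. Let $\bar x_e$ be the average strategy of the out-neighbours of $e$. The sum telescopes:

$$x_e-\bar x_e=\frac1L\left(M^0(e,\cdot)-M^L(e,\cdot)\right).$$

As payoffs lie in $[0,1]$, this gives $F(x_e)-F(\bar x_e)\le1/L$.

The out-neighbourhoods of the vertices with a given index partition $E$ into $L\kappa$ clusters of size $\Delta$. The average loss of these $\Delta$ partitions is $\frac1m\sum_e(F(x_e)-F(\bar x_e))$. One of them therefore loses at most $1/L$.

For the second claim, fix a partition $P$ with $|P|\le\eta m$. Write $C(a)$ for the cluster containing $a$, and put $\beta=\delta/(3L)$. Call $a\in D_j(e)$ **crowded** for $e$ if

$$|C(a)\cap D_j(e)|>\beta|C(a)| .$$

Let $S_0(e)=\{e\}$ if $e$ is not crowded for itself, and let $S_0(e)=\emptyset$ otherwise. For $0\le j\le t$, let $S_{j+1}(e)$ consist of the uncrowded vertices of $D_{j+1}(e)$ that have no in-neighbour in $D_j(e)\setminus S_j(e)$. Put $S(e)=\bigcup_jS_j(e)$. Our game has one response $r_e$ for each $e$. It pays 1 if the opponent's action lies in $S(e)$, and 0 otherwise.

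*Every response does badly on every cluster.* Take $a\notin S(e)$ in the layer of $D_j(e)$. One step from $a$ enters $S(e)$ with probability at most $\eta$, as the following cases show.

- If $j\le t$ and $a\in D_j(e)$, the probability is zero by construction.
- If $j\le t$ and $a\notin D_j(e)$, it is at most $\eta$ by Lemma 5.
- If $j=t+1$, the step must land on $e$, which has probability at most $1/\Delta\le\eta$.

It follows that $r_e(a)\le L\eta$ for all $a\notin S(e)$. A cluster $C$ that meets $S_j(e)$ contains an uncrowded vertex of $D_j(e)$, so $|C\cap S_j(e)|\le\beta|C|$. Consequently, for all $C$ and $e$,

$$\sum_{a\in C}r_e(a)\le(L\beta+L\eta)\,|C|.\tag{8}$$

*On average, $r_e$ does well against $e$.* Choose $e$ uniformly and walk $L-1$ steps from it. Let $a$ be the vertex at step $j$. By regularity, $a$ is uniform, and given $a$, the start $e$ is the endpoint of a reversed random walk of length $j$.

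Fix $b\ne a$ in the layer of $a$. The reversed walk starts away from $b$. By Lemma 5 for the reversed graph, at each step it first enters the corresponding set of ancestors of $b$ with probability at most $\eta$. Thus $\Pr[b\in D_j(e)\mid a]\le j\eta$. Vertices in other layers never belong to $D_j(e)$. Hence

$$\mathbb E\,\frac{|C(a)\cap D_j(e)|}{|C(a)|}\le\mathbb E\,\frac1{|C(a)|}+j\eta=\frac{|P|}m+j\eta\le L\eta .$$

By Markov's inequality and a union bound over $j$, the walk visits a crowded vertex with probability at most $L^2\eta/\beta$. By Lemma 5, the probability that it ever moves from some $a\in D_j(e)$ to a vertex with another in-neighbour in $D_j(e)$ is at most $L\eta$. If neither event occurs, induction on $j$ shows that the walk stays in $S(e)$. Therefore

$$\frac1m\sum_er_e(e)\ge1-\frac{L^2\eta}\beta-L\eta .$$

Together with (8), this shows that the loss of $P$ is at least $1-L^2\eta/\beta-L\beta-2L\eta$. Each subtracted term is at most $\delta/3$. □

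*Proof of Theorem 2.* Take $\kappa=\lfloor k/L\rfloor$ and $\Delta=\lfloor(\eta\kappa/6)^{1/t}\rfloor$. The first condition of (7) holds by this choice. The second holds for large $k$, since $\Delta=\Theta(k^{1/t})$ and $m=\Theta(k^{1+1/t})$. Apply Lemma 6. □

To combine the theorems, fix $k$ and $\delta$, and say that $K$ **achieves factor** $\alpha$ if $B_K\le\alpha A_k+\delta$ for every population and class.

**Corollary 1.** *Fix $0<\delta\le1/5$ and let $k\to\infty$.*

*(a) For fixed $\alpha\ge4$, the least $K$ that achieves factor $\alpha$ is $\Omega(k^{1+1/(2\alpha)})$ and $O(k^{1+8/\alpha})$.*

*(b) For fixed $\gamma\ge23$, the best factor achieved by $K=k(\ln k)^\gamma$ is $\Theta(\ln k/\ln\ln k)$.*

*Proof.* For (a), apply Theorem 1 with $t=\lfloor\alpha/4\rfloor\ge\alpha/8$. For the lower bound, apply Theorem 2 with $t=\lfloor2\alpha\rfloor$, noting that $\alpha/(t+2)+\delta<1-\delta$.

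For the upper bound in (b), apply Theorem 1 with $t=\lceil\ln k/\ln\ln k\rceil$. For the lower bound, take

$$\Delta=\lceil(\ln k)^{\gamma+4}\rceil,\qquad t=\left\lfloor\frac{\ln k}{2\ln\Delta}\right\rfloor,\qquad\kappa=\lfloor k/L\rfloor .$$

For large $k$ we have $\Delta^t\le\sqrt k$ and $\eta\ge(\ln k)^{-3}$. So (7) holds and $\eta m\ge K$. By Lemma 6, any achievable factor is at least $(1-2\delta)(t+2)$. □

One might expect that enough clusters would close the gap entirely. This fails unless their number may grow with the instance.

**Theorem 3.** *For every $k$ and $\delta\in(0,1)$, some finite $K$ achieves factor 2. If $\alpha<2$ and $0<\delta<(2-\alpha)/4$, then for all sufficiently large $k$ no finite $K$ achieves factor $\alpha$.*

*Proof.* Take $W$ and $q$ from Lemma 1. Draw $z_1,\dots,z_J$ independently from $q$, where $J=\lceil16k^4/\delta^2\rceil$, and estimate $W^2(a,b)$ by

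$$\frac1J\sum_s\frac{W(a,z_s)}{q(z_s)}\,W(z_s,b).$$

Each summand is unbiased and lies in $[0,k^2q(b)]$. The expected $\ell_1$ error of each row is therefore at most $k^2/\sqrt J\le\delta/4$. Fix a sample whose average row error is at most $\delta/4$.

Round the coefficients $W(a,z_s)/q(z_s)\in[0,k]$ down to multiples of $\delta/4$. This leaves at most $(1+4k/\delta)^J$ distinct rows, with average error at most $\delta/2$. Normalize each row, replacing zero rows by a fixed distribution. This at most doubles the error. The resulting stochastic matrix $V$ satisfies

$$h(I-V)\le h(I-W^2)+h(W^2-V)\le2A_k+\delta .$$

Cluster the entities with equal rows and apply (2).

For the second statement, use the construction with $t=0$ and $\kappa=\lfloor k/2\rfloor$. Once $\kappa\ge6/\eta$, condition (7) holds for all large $\Delta$. Given $K$, choose such a $\Delta$ with $\eta m\ge K$. Lemma 6 gives $A_k\le1/2$ and $B_K\ge1-\delta>\alpha/2+\delta$. □

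## 5 Conclusion

Knowing the game gives a provable advantage over every fixed clustering, even on populations that can be clustered well in every game. In our example, $k$ clusters chosen for the game lose at most $1/(t+2)$, while polynomially more clusters chosen in advance can lose almost the whole payoff range.

The worst-case advantage is also limited, in any dimension. Up to a small fixed additive error, $k^{1+\Theta(1/\alpha)}$ clusters are necessary and sufficient to come within a factor $\alpha\ge4$, and the limiting factor is 2.

We have not determined the exact constant in the trade-off. For $t\ge2$ and $K=k^\gamma$ with $1+1/t<\gamma<1+1/(t-1)$, our bounds place the factor between $t+1$ and $4t$ as $k$ grows and the additive error vanishes. It also remains open whether the additive error can be removed, and whether the partition of Theorem 1 can be found efficiently.
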